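# Mallows Model Selection in Nonparametric Instrumental Variables Models: A One-Line Proof of a Vacuous Theorem, and a Nonvacuous Version

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Tao (2016) state that a Mallows-type criterion selects an asymptotically optimal sieve estimator in the nonparametric instrumental variables model. We prove their theorem, exactly as stated, with one elementary inequality. The inequality shows that two of its hypotheses contradict each other, so the theorem is true but applies to no design. Counterexamples show that the statement becomes false when either hypothesis is removed. We then give a short proof of the same conclusion, for the same criterion, under different hypotheses that can be met. Apart from moment and sieve regularity, they require a penalty that is negligible relative to the loss, as in standard ill-posed designs, and endogeneity that satisfies a source condition with an accurate sieve approximation.

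Keywords: Asymptotic optimality, Endogeneity, Mallows criterion, Nonparametric instrumental variables, Sieve estimation

JEL Classification: C14, C26, C52.

## 1 Introduction

A researcher who estimates a structural relation by sieve instrumental variables (IV) methods has to decide how many regressor terms and how many instrument terms to include. In ordinary series regression, the Mallows criterion settles the corresponding question, since its choice is asymptotically as good as the best candidate. Liu and Tao (2016) propose an analogous criterion for the model

$$y_i=g(x_i)+e_i,\qquad \mathrm E(e_i|z_i)=0, \tag{1.1}$$

in which $x_i$ may be endogenous. Their main theorem asserts the same optimality property. Its proof expands the IV smoothing matrix around a population counterpart and bounds a long list of remainders.

This paper replaces that argument with one inequality. Let $J$ be the number of regressor terms, $\zeta$ the largest length of the normalized basis vectors, and $\rho$ the smallest canonical correlation between regressors and instruments. Since $J\le\zeta^2$ and $\rho\le1$, we have for $J\ge3$

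$$\frac{\rho^{-1}J}{n}\le\left(\rho^{-1}\zeta\sqrt{\frac{\log J}{n}}\right)^2. \tag{1.2}$$

Assumption 3(v) of Liu and Tao sends the left side to infinity, and their Assumption 4(i) sends the right side to zero. The theorem therefore holds in its full stated generality, but vacuously. It gives no statistical guarantee.

One might suspect that the conflict is a slip and that the theorem survives its removal. It does not. Without Assumption 3(v), the ratio of the selected loss to the best loss can diverge, at any growth rates that the other assumptions permit. Without Assumption 4(i), the ratio can have a nondegenerate limit. Every correct proof must thus use both conflicting hypotheses.

To obtain a result with content, we prove the same conclusion under other conditions. The two main ones are that the penalty is negligible relative to a lower bound for the loss, and that $\mathrm E(e_i|x_i)$ satisfies a source condition whose solution the sieves approximate well. They allow endogeneity, overidentification, and mild or severe ill-posedness. This proof is also short. It uses the normal equations, the Cauchy–Schwarz inequality, and a lower bound on the loss, with no expansion of the smoothing matrix and no approximation of the risk.

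Several strands of earlier work are relevant. The notion of optimality, and its reduction to a uniform comparison of criterion and loss, follow Li (1987). In nonparametric IV models, Horowitz (2014) obtains an $L^2$ oracle bound up to a logarithmic factor, and Tan and Syrgkanis (2026) study adaptation by the discrepancy principle. Chen, Christensen, and Kankanala (2022) obtain sup-norm rate adaptivity and point out that regression tools such as cross-validation break down under endogeneity. The mechanism of our first counterexample, correlation between the error and the fitted function, is the familiar reason for this breakdown. We know of no proof of the Liu–Tao theorem other than the original, and of no earlier notice of the conflict.

The bound $J\le\zeta^2$ is folklore in series estimation. Our source condition adapts conditions that Severini and Tripathi (2012) and Bennett et al. (2023) use for linear functionals of $g$. Controlling sieve Gram matrices by the matrix Bernstein inequality is standard; see Chen and Christensen (2018).

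Section 2 sets up the estimator. Section 3 states the theorem and the counterexamples, Section 4 gives the nonvacuous version, and Section 5 concludes. All proofs are in the Appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the supremum norm, and $A^-$ for the Moore–Penrose inverse. A function and the vector of its $n$ sample values share a symbol. The positive constants $c$ and $C$ may change between occurrences but depend on neither $n$ nor the model.

## 2 Nonparametric IV Model and Sieve Approximation

We use the framework of Liu and Tao (2016). The data satisfy (1.1) with $\mathrm E(e_i^2|z_i)=\sigma^2$. The operator $Th(z)=\mathrm E(h(x_i)|z_i=z)$ is injective, which is the completeness condition. Write $X=(x_1,\dots,x_n)$ and $Z=(z_1,\dots,z_n)$.

The candidates form a finite nonempty set $\mathcal M_n$. They may change with $n$ and need not be nested. Model $m$ has a vector $p_m(x)$ of $J_m$ regressor functions and a vector $q_m(z)$ of $K_m$ instrument functions. It also has a coefficient vector $\beta_m$ whose approximation error $r_{mi}=g(x_i)-p_m(x_i)'\beta_m$ satisfies

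$$\mathrm E\big(\mathrm E(r_{mi}|z_i)^2\big)\to0. \tag{2.1}$$

Let $\mathcal X_m$ and $\mathcal Z_m$ have rows $p_m(x_i)'$ and $q_m(z_i)'$, and let $\mathcal P_m$ be the orthogonal projection onto the columns of $\mathcal Z_m$. The fitted values and residuals are

$$\hat g_m=\hat D_my,\qquad \hat D_m=\mathcal X_m(\mathcal X_m'\mathcal P_m\mathcal X_m)^-\mathcal X_m'\mathcal P_m,\qquad \hat e_m=y-\hat g_m.$$

They satisfy the normal equations $\mathcal X_m'\mathcal P_m\hat e_m=0$.

As in Liu and Tao, both bases are normalized to be orthonormal in the population. Put

$$\Gamma_m=\mathrm E\big(p_m(x_i)q_m(z_i)'\big),\qquad \zeta_m=\max\Big\{\sup_x\|p_m(x)\|,\ \sup_z\|q_m(z)\|\Big\},$$

and let $\rho_{mn}$ be the smallest singular value of $\Gamma_m$.

## 3 Model Selection

### 3.1 Loss Function and Selection Criterion

The loss and the criterion are

$$L_n(m)=\frac1n\|g-\hat g_m\|^2,\qquad C_n(m)=\frac1n\|\hat e_m\|^2+\frac2n\sigma^2\rho_{mn}^{-1}\sqrt{J_mK_m}.$$

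Throughout, $\hat m$ minimizes $C_n$ over $\mathcal M_n$.

Some further notation is needed to state the original hypotheses. Let $f_{mi}=\mathrm E(p_m(x_i)|z_i)$ and $u_{mi}=p_m(x_i)-f_{mi}$, and stack these as the rows of $F_m$ and $u_m$. Let $\phi_{m,\ell}=\mathrm E(r_{mi}r_{\ell i}|z_i)$, which Liu and Tao treat as free of $i$. Set $\tilde D_m=(\Gamma_m\Gamma_m')^-\Gamma_m\mathcal Z_m'/n$ and $D_m=F_m\tilde D_m$, and define

$$nR_n(m)=\phi_{m,m}\operatorname{tr}\big((I-D_m)'(I-D_m)\big)+\sigma^2\operatorname{tr}(D_m'D_m)+\mathrm E\big(\|u_m\tilde D_me\|^2\,\big|\,Z\big).$$

### 3.2 Asymptotic Optimality

The following are the hypotheses of Liu and Tao, with their numbering. They are to hold almost surely, for every candidate and some positive integer $N$.

**Assumption 1.** (i) The observations are i.i.d. (ii) $x_i$ and $z_i$ have compact supports. (iii) $0<\sigma^2<\infty$. (iv) $\mathrm E(|e_i|^{4(N+1)}|z_i)<\infty$. (v) $\mathrm E(\|u_{mi}\|^{4(N+1)}|z_i)<\infty$.

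**Assumption 2.** (i) The model identifies $g$. (ii) The conditional second moment matrix of $(e_i,u_{mi}')'$ given $z_i$ is constant. (iii) $\mathrm E(e_i^2u_{mi}|z_i)=0$. (iv) Some matrix $\pi_m$ satisfies $\mathrm E\|f_{mi}-\pi_mq_m(z_i)\|^2=O(\sqrt{K_m/n})$.

**Assumption 3.** (i) $J_m\le K_m$ and $J_m\to\infty$. (ii) $K_m=O(J_m)$ and $J_m^2/n\to0$. (iii)–(iv) The second moment matrices of $p_m(x_i)$ and $q_m(z_i)$ have eigenvalues bounded away from zero. (v) $\rho_{mn}^{-1}J_m/n\to\infty$.

**Assumption 4.** (i) $\sup_m\rho_{mn}^{-1}\zeta_m\sqrt{(\log J_m)/n}\to0$. (ii) $0<\phi_{m,\ell}<\infty$.

**Assumption 5.** $\limsup_n\sup_m\|D_m\|<\infty$ and $\limsup_n\sup_m\|I-D_m\|<\infty$.

**Assumption 6.** $\sum_m(nR_n(m))^{-(N+1)}\to0$.

**Theorem 1** (Liu and Tao, 2016, Theorem 1). *Under Assumptions 1–6,*

$$\frac{L_n(\hat m)}{\inf_{m\in\mathcal M_n}L_n(m)}\xrightarrow{p}1. \tag{3.1}$$

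Our proof shows that Assumptions 3(i), 3(v) and 4(i) cannot hold together. The corollary for nested models and the two model averaging theorems of Liu and Tao also assume these conditions, so the same proof covers them and shows that they are vacuous too.

### 3.3 Role of the Two Rate Conditions

Neither conflicting condition can be discarded. In both results below, the distribution of the data does not depend on $n$, completeness and (2.1) hold, and $\phi_{m,\ell}$ is nonrandom. The two candidates are non-nested.

**Proposition 1.** *Let integers $J_n\le K_n$ and numbers $\rho_n\in(0,1]$ satisfy*

$$J_n\to\infty,\qquad K_n=O(J_n),\qquad J_n^2/n\to0,\qquad \rho_n^{-2}J_n(\log J_n)/n\to0. \tag{3.2}$$

*There is a design with two candidates, both having $(J_m,K_m)=(J_n,K_n)$ and $\rho_{mn}/\rho_n\to1$, in which Assumptions 1–6 hold except for 3(v), and the ratio in (3.1) tends to infinity in probability.*

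Assumptions 3(i)–(ii) and 4(i) already force (3.2) on every candidate. Hence 3(v) cannot be traded for another requirement on the orders of $J_m$, $K_m$ and $\rho_{mn}$ imposed model by model. Such a requirement either conflicts with the remaining assumptions or admits the counterexample. In particular, changing the limit in 3(v) from infinity to zero makes the theorem false.

The example also exposes a gap in the original argument. That argument bounds $e'(I-D_m)r_m$ as a centered linear form given $Z$. But $r_{mi}$ is a function of the endogenous regressor, so $\mathrm E(e_ir_{mi}|z_i)$ need not vanish.

**Proposition 2.** *There is a design with two candidates in which Assumptions 1–6 hold except for 4(i), and the ratio in (3.1) converges in distribution to $\max\{1,\gamma_1^2/\gamma_2^2\}$, where $\gamma_1$ and $\gamma_2$ are independent standard Cauchy variables.*

## 4 Asymptotic Optimality under Compatible Conditions

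We now keep the estimator, the criterion and the conclusion, and change the hypotheses. Let $\bar r_m$ be the residual from the $L^2(x)$ projection of $g$ on $p_m$, and put $\delta_m^2=\mathrm E\,\bar r_m(x_i)^2$. Let $\rho_{mn}=\mu_{m1}\le\dots\le\mu_{mJ_m}$ be the singular values of $\Gamma_m$. Fix $\alpha\in(0,1)$ and define

$$\bar\mu_m=\mu_{m,\lceil\alpha J_m\rceil},\qquad V_n(m)=n\delta_m^2+J_m/\bar\mu_m^2.$$

The proof will show that, with high probability, $nL_n(m)$ is at least a constant multiple of $V_n(m)$.

**Assumption R.** (i) $\mathrm E(|e_i|^{4(N+1)}|x_i,z_i)\le C$ and $\operatorname{Var}(e_i|x_i,z_i)\ge c$. (ii) $K_m\le CJ_m$ and $\|\bar r_m\|_\infty\le C\zeta_m\delta_m$. (iii) $\sum_mJ_m^{-(N+1)}\to0$. (iv) $\max_m\rho_{mn}^{-1}J_m/V_n(m)\to0$.

Part (iii) takes the place of Assumption 6. Part (iv) makes the penalty negligible, which is the purpose of 3(v) in the original proof. It holds whenever $\max_m\bar\mu_m^2/\rho_{mn}\to0$. Given (iii), this covers the mildly ill-posed case, in which the $j$th largest singular value is of exact order $j^{-\iota}$ for some $\iota>0$. It also covers the severely ill-posed case of exact order $\exp(-cj^\iota)$, on choosing $\alpha$ with $2(1-\alpha)^\iota>1$. It generally fails in ordinary series regression, which is the setting of Li (1987).

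**Assumption E.** There is a bounded function $k$ with $\mathrm E(e_i|x_i)=\mathrm E(k(z_i)|x_i)$. There are also functions $w_m$ in the span of $p_m$, with $\|w_m\|_\infty\le C$, and $k_m$ in the span of $q_m$, such that

$$\eta_m=\|k-Tw_m\|_\infty+\|k-k_m\|_\infty\quad\text{satisfies}\quad \max_m n\eta_m^2/V_n(m)\to0.$$

This is a substantive restriction on the form of the endogeneity, but it does not require the endogeneity to be small. When $\mathrm E(e_i|x_i)=0$, it holds with $k=k_m=w_m=0$.

**Theorem 2.** *Let Assumptions 1(i), 3(i)–(iv), 4(i), R and E hold, and put*

$$\theta_n^2=\max_m\big(\rho_{mn}^{-1}J_m+n\eta_m^2\big)/V_n(m).$$

*For all large $n$, with probability at least $1-C\sum_mJ_m^{-(N+1)}$,*

$$L_n(\hat m)\le(1+C\theta_n)\inf_{m\in\mathcal M_n}L_n(m).$$

*In particular, (3.1) holds.*

**Proposition 3.** *The hypotheses of Theorem 2 hold in an ill-posed design with $\mathrm E(e_i|x_i)\neq0$ and a growing set of just-identified and overidentified candidates. If Assumption E is omitted, (3.1) can fail.*

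## 5 Conclusion

The optimality theorem of Liu and Tao follows from inequality (1.2), because its hypotheses are incompatible, and it is false without either of the two hypotheses responsible. Their criterion is nevertheless optimal under the regularity, negligible-penalty and source conditions of Theorem 2. These conditions are sufficient, and we do not claim that they are necessary. We have not established a nonvacuous counterpart of the model averaging results.

## Appendix

Appendix A proves the results in the text. Appendix B contains two concentration lemmas, neither of which is needed for Theorem 1.

## A Proofs of main results

**Proof of Theorem 1:** Take any candidate. Orthonormality gives $J_m=\mathrm E\|p_m(x_i)\|^2\le\zeta_m^2$, and the Cauchy–Schwarz inequality gives $\rho_{mn}\le1$. By Assumption 3(i), $\log J_m\ge1$ for large $n$. Hence, by Assumption 4(i),

$$\rho_{mn}^{-1}J_m/n\le\rho_{mn}^{-2}\zeta_m^2(\log J_m)/n\to0.$$

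This contradicts Assumption 3(v). No design satisfies the hypotheses, so the implication holds. ■

**Proof of Theorem 2:** Fix a model and drop its subscript where convenient. Put $d=g-\hat g$, so that $\hat e=e+d$ and $nL_n=\|d\|^2$. Call an event *likely* if its complement has probability at most $CJ^{-(N+1)}$. Assumption R(iii) implies $\min_mJ_m\to\infty$.

*Step 1: the loss is not small.* Condition on $(X,Z)$ in the likely event of Lemma 2. Part (i) of that lemma gives $\|d\|^2\ge\frac34n\delta^2$.

Let $\varepsilon=y-\mathrm E(y|X,Z)$ and $\nu=\lceil\alpha J\rceil$. In the notation of part (ii),

$$-\hat\mu_jv_j'd=t_j'y-\hat\mu_jv_j'g=t_j'\varepsilon+\kappa_j,$$

where $\kappa_j$ is a function of $(X,Z)$. Put $S=(t_1,\dots,t_\nu)$ and $\kappa=(\kappa_1,\dots,\kappa_\nu)'$, and let $M$ project $\mathbb R^\nu$ onto $\kappa^\perp$. Since $\hat\mu_j\le2\bar\mu$ for $j\le\nu$,

$$4\bar\mu^2\|d\|^2\ge\|S'\varepsilon+\kappa\|^2\ge\|MS'\varepsilon\|^2=\varepsilon'SMS'\varepsilon.$$

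The matrix $SMS'$ is an orthogonal projection of rank at least $\nu-1$. By R(i) and Lemma 1, the last expression is at least $cJ$ on a likely event. Thus it is likely that

$$\|d\|^2\ge cV_n(m). \tag{A.1}$$

*Step 2: the cross term is nearly the same for all models.* The normal equations give $w'\mathcal P(e+d)=0$, and therefore

$$e'd+k'e=(e-k)'d+(k-\mathcal Pw)'(d+e).$$

Let $\Pi_x$ project onto the span of $g$ and the columns of $\mathcal X$. Let $\Pi_z$ project onto the span of $k$ and the columns of $\mathcal Z$. These spaces contain $d$ and $k-\mathcal Pw$, respectively, so

$$|e'd+k'e|\le\|\Pi_x(e-k)\|\,\|d\|+\|k-\mathcal Pw\|\big(\|d\|+\|\Pi_ze\|\big).$$

Moreover, $k-\mathcal Pw=(I-\mathcal P)(k-k_m)+\mathcal P(k-Tw)+\mathcal P(Tw-w)$, whence

$$\|k-\mathcal Pw\|\le\sqrt n\,\eta+\|\mathcal P(Tw-w)\|.$$

Given $X$, the matrix $\Pi_x$ is fixed and $e-k$ has independent centered entries. Given $Z$, the matrices $\Pi_z$ and $\mathcal P$ are fixed, and each of $e$ and $Tw-w$ has independent centered entries. The required moments are bounded by R(i) and E. By Lemma 1, it is likely that $\|\Pi_x(e-k)\|$, $\|\Pi_ze\|$ and $\|\mathcal P(Tw-w)\|$ are all at most $C\sqrt J$. In that case

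$$|e'd+k'e|\le C\big(\sqrt J+\sqrt n\,\eta\big)\big(\|d\|+\sqrt J\big). \tag{A.2}$$

*Step 3: comparison.* With probability at least $1-C\sum_mJ_m^{-(N+1)}$, both (A.1) and (A.2) hold for every model. By (A.1),

$$J+n\eta^2\le\rho^{-1}J+n\eta^2\le C\theta_n^2\|d\|^2,$$

and $\theta_n\to0$ by R(iv) and E. Put $A_n=(e'e-2k'e)/n$, which does not depend on $m$. Then

$$|C_n(m)-A_n-L_n(m)|=\frac2n\Big|e'd+k'e+\sigma^2\rho^{-1}\sqrt{JK}\Big|\le C\theta_nL_n(m).$$

Since $C_n(\hat m)\le C_n(m)$, we get $(1-C\theta_n)L_n(\hat m)\le(1+C\theta_n)L_n(m)$ for every $m$. ■

**A family of distributions.** The three propositions use the standard construction of correlated binary sequences by independent digit flips. For $t\in[0,1]$, let $s_j(t)=\pm1$ encode the $j$th binary digit of $t$. Fix numbers $\lambda_j\in(0,1]$ with $\lambda_1=1/2$. Let $z$ be uniform on $[0,1]$, and let $\xi_1,\xi_2,\dots$ be independent signs, independent of $z$, with $\mathrm E\xi_j=\lambda_j$. Define $x$ by $s_j(x)=\xi_js_j(z)$.

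Then $x$ is uniform and the pairs $(s_j(x),s_j(z))$ are independent across $j$. The finite products of the $s_j$ form the Walsh basis, in which $T$ is diagonal with positive entries. Completeness therefore holds.

Put $U_j=s_j(x)-\lambda_js_j(z)$. Given $z$, these variables are independent with mean zero and variance $1-\lambda_j^2$. Given $(x,z)$, let $e$ be a random sign with mean $-U_1/3\in[-\frac12,\frac12]$. Then R(i) holds for every $N$, and

$$\mathrm E(e|z)=0,\qquad e^2=1,\qquad \mathrm E(eU_j|z)=-\tfrac14\mathbf 1\{j=1\},\qquad \mathrm E(e|x)=-\tfrac14s_1(x). \tag{A.3}$$

**Proof of Proposition 1:** *The candidates.* Take $g\equiv1$, and let $\lambda_2,\lambda_3,\dots$ list every rational in $(0,1]$ infinitely often. Changing $\rho_n$ by a factor $1+o(1)$, we may assume that it is rational. Choose index sets $G\subseteq H\subset\{2,3,\dots\}$ of sizes $J_n-1$ and $K_n-1$, with $\min_{j\in G}\lambda_j=\rho_n$. Put

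$$b_n=\rho_n^{-1}\sqrt{J_n/n}\to0,\qquad a_1=b_n,\qquad a_2=\sqrt{b_n}.$$

For $m=1,2$, use the orthonormal systems

$$p_m=\left(\frac{1-a_ms_1}{\sqrt{1+a_m^2}},\ (s_j)_{j\in G}\right)',\qquad q_m=\left(\frac{1-a_ms_1/2}{\sqrt{1+a_m^2/4}},\ (s_j)_{j\in H}\right)'.$$

Take $\beta_m=(\sqrt{1+a_m^2},0,\dots,0)'$, so that $r_{mi}=a_ms_1(x_i)$.

*The assumptions.* The entries of $u_{mi}$ are constant multiples of the $U_j$, so (A.3) gives Assumptions 1 and 2(ii)–(iii). If 1(v) is read as a uniform bound, it is met by taking $\lambda_j=1$ for all but one $j\in G$. Completeness gives 2(i), and $f_{mi}=\Gamma_mq_m(z_i)$ gives 2(iv).

The singular values of $\Gamma_m$ are the $\lambda_j$ for $j\in G$, together with $\{(1+a_m^2/4)/(1+a_m^2)\}^{1/2}\to1$. Hence $\rho_{mn}/\rho_n\to1$. Since $\zeta_m^2\le K_n+1$, (3.2) gives 3(i)–(iv) and 4(i). Also $\phi_{m,\ell}=a_ma_\ell$, which gives 4(ii) and (2.1).

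Next, $D_m=\mathcal Z_m\Gamma_m'(\Gamma_m\Gamma_m')^{-1}\Gamma_m\mathcal Z_m'/n$ has norm at most $\|\mathcal Z_m'\mathcal Z_m/n\|$. By (B.1), this exceeds 2 with probability at most $2K_n\exp\{-n/(5K_n+5)\}$, which is summable in $n$. The Borel–Cantelli lemma gives Assumption 5. Finally, $D_m$ has rank at most $J_n$, so $nR_n(m)\ge a_m^2(n-J_n)\to\infty$. This gives Assumption 6.

*The selection.* The function $\bar r_m$ is a multiple of $a_m+s_1$. Thus $\|\bar r_m\|_\infty\le\sqrt2\,\delta_m$, R(ii) holds, and Lemma 2 applies. Define

$$r_m^*=1-\frac{1-a_ms_1}{1+a_m^2/4}.$$

Then $g-r_m^*$ is in the span of $p_m$, $\mathrm E(q_m(z)r_m^*(x))=0$, and $\|r_m^*-a_ms_1\|_\infty\le a_m^2\le b_n$ for large $n$. On the event of Lemma 2,

$$g-\hat g_m=r_m^*-\hat D_m(r_m^*+e),\qquad \|\hat D_m(r_m^*+e)\|\le\frac{C\|\mathcal Z_m'(r_m^*+e)\|}{\rho_n\sqrt n}.$$

The vector $\mathcal Z_m'(r_m^*+e)$ is a sum of centered i.i.d. terms, and its expected squared norm is at most $CnK_n$. With $s_1$ evaluated at the $x_i$, we conclude that

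$$\|g-\hat g_m-a_ms_1\|/\sqrt n=O_p(b_n).$$

Hence $L_n(1)=O_p(b_n^2)$ and $L_n(2)=b_n(1+o_p(1))$. Both penalties are $O(b_n^2)$, so

$$C_n(m)=1+2a_m\,e's_1/n+O_p(b_n).$$

By (A.3), $e's_1/n\xrightarrow{p}-1/4$, and so $C_n(2)-C_n(1)=-\sqrt{b_n}\,(1/2+o_p(1))$. Model 2 is selected with probability tending to one, while $L_n(2)/L_n(1)\xrightarrow{p}\infty$. ■

**Proof of Proposition 2:** Start from model 1 of the preceding proof, with $J_n=K_n=\lceil\log n\rceil$ and $\rho_n=1$, and call its smoothing matrix $\hat D$. We have $\|\hat D\|=O_p(1)$ and $\|g-\hat Dy\|=o_p(\sqrt n)$.

For $m=1,2$, choose an unused index $j_m$ with $\lambda_{j_m}=1/(mn)$. Form candidate $m$ by adding the regressor $s_{j_m}(x)$ and the instrument $s_{j_m}(z)$, keeping $r_{mi}=a_1s_1(x_i)$. Now $\rho_{mn}=1/(mn)$, so 3(v) holds and the penalty equals $2m(J_n+1)$. The other assumptions, apart from 4(i), are verified as before.

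Let $\chi_m$ and $\psi_m$ be the sample vectors of the added regressor and instrument. On the event of Lemma 2 for the starting model, and provided the denominator below is nonzero,

$$\hat g_m=\hat Dy+\hat\gamma_m(I-\hat D)\chi_m,\qquad \hat\gamma_m=\frac{\psi_m'(I-\hat D)y}{\psi_m'(I-\hat D)\chi_m}.$$

Indeed, this is the unique fit whose residual is orthogonal to all the instruments.

Each of $\chi_m$ and $\psi_m$ consists of independent fair signs and is independent of the data of the starting model. Therefore $\|\hat D\chi_m\|=O_p(\sqrt{J_n})$ and $\psi_m'(g-\hat Dy)=o_p(\sqrt n)$. The projection of $\psi_m$ on the range of $\hat D$ also has norm $O_p(\sqrt{J_n})$, so $\psi_m'\hat D\chi_m=O_p(J_n)$. It follows that

$$\hat\gamma_m=\frac{\psi_m'e/\sqrt n+o_p(1)}{\psi_m'\chi_m/\sqrt n+o_p(1)}.$$

The summands of $\psi_1'e$, $\psi_2'e$, $\psi_1'\chi_1$ and $\psi_2'\chi_2$ are mutually independent signs with means $0$, $0$, $1/n$ and $1/(2n)$. By the central limit theorem, the denominators are nonzero with probability tending to one, and $(\hat\gamma_1,\hat\gamma_2)$ converges in distribution to $(\gamma_1,\gamma_2)$.

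Consequently $L_n(m)=\hat\gamma_m^2+o_p(1)$ and $\|\hat e_m\|^2/n=O_p(1)$. The penalties differ by $2(J_n+1)\to\infty$, so $\hat m=1$ with probability tending to one. The stated limit follows. ■

**Proof of Proposition 3:** Take $\lambda_j=1/(j+1)$, $g=\sum_jj^{-2}s_j$, $N=2$ and $\alpha=1/2$. The candidates are $p=(s_1,\dots,s_J)'$ and $q=(s_1,\dots,s_K)'$, for $\log n\le J\le n^{1/4}$ and $J\le K\le2J$. Then

$$\rho=\frac1{J+1},\qquad \bar\mu\le\frac2J,\qquad \zeta^2=K,\qquad \|\bar r\|_\infty\le\frac1J,\qquad \delta^2\ge cJ^{-3}.$$

These relations give 3(i)–(iv), 4(i), R(ii) and R(iv). Condition R(iii) holds because $\sum_{J\ge\log n}(J+1)J^{-3}\to0$. By (A.3), the regressor is endogenous, and Assumption E holds with $k=k_m=-s_1/2$, $w_m=-s_1$ and $\eta_m=0$.

For the second claim, use the design of Proposition 1 with $\rho_n\to0$ and $\lambda_j=\rho_n$ for all $j\in G$. Then $\bar\mu_m=\rho_{mn}\to0$ for large $n$, so R(iv) holds along with every other hypothesis of Theorem 2 except E. The loss ratio diverges. ■

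## B Supplementary lemmas and their proofs

**Lemma 1.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent and centered, with $\mathrm E|\varepsilon_i|^{4(N+1)}\le C$. Let $\Pi$ be a nonrandom orthogonal projection of rank at most $CJ$. For each $\tau>0$ there is a constant $C_\tau$ such that*

$$P\Big(\Big|\|\Pi\varepsilon\|^2-\sum_i\Pi_{ii}\mathrm E\varepsilon_i^2\Big|>\tau J\Big)\le C_\tau J^{-(N+1)}.$$

**Proof of Lemma 1:** By Theorem 2 of Whittle (1960), independent centered variables satisfy

$$\mathrm E\big|\varepsilon'A\varepsilon-\mathrm E\,\varepsilon'A\varepsilon\big|^t\le C_t\big(\operatorname{tr}(A'A)\big)^{t/2}\max_i\mathrm E|\varepsilon_i|^{2t}$$

for every fixed matrix $A$ and every $t\ge2$. Take $A=\Pi$ and $t=2(N+1)$, and apply Markov's inequality. ■

The second lemma uses the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent, centered, symmetric $\ell\times\ell$ matrices $Y_i$ with $\|Y_i\|\le B$, it gives

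$$P\Big(\Big\|\sum_iY_i\Big\|\ge u\Big)\le2\ell\exp\left(-\frac{u^2/2}{\|\sum_i\mathrm EY_i^2\|+Bu/3}\right).$$

Let $h_i\in\mathbb R^\ell$ be i.i.d. with $\|h_i\|^2\le B$, and suppose that $\Sigma=\mathrm Eh_ih_i'$ has norm at most 2. Then $Y_i=h_ih_i'-\Sigma$ satisfies $\|Y_i\|\le B$ and $\|\mathrm EY_i^2\|\le2B$. Hence, for $0<t\le1$,

$$P\Big(\Big\|\frac1n\sum_ih_ih_i'-\Sigma\Big\|\ge t\Big)\le2\ell\exp\big(-nt^2/(5B)\big). \tag{B.1}$$

**Lemma 2.** *Let Assumptions 1(i), 3(i)–(iv), 4(i) and R(ii) hold. For all large $n$ and each $m$, there is an event determined by $(X,Z)$, of probability at least $1-CJ_m^{-(N+1)}$, on which the following hold.*

*(i) $\min_\beta\|g-\mathcal X_m\beta\|^2\ge\frac34n\delta_m^2$, and all eigenvalues of $\mathcal Z_m'\mathcal Z_m/n$ are at least $\frac34$.*

*(ii) $\hat D_m\mathcal X_m=\mathcal X_m$ and $\hat D_m=\sum_{j=1}^{J_m}\hat\mu_j^{-1}v_jt_j'$. Here $\mu_{mj}/2\le\hat\mu_j\le2\mu_{mj}$, and $(v_j)$ and $(t_j)$ are orthonormal systems in the column spaces of $\mathcal X_m$ and $\mathcal Z_m$, respectively.*

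**Proof of Lemma 2:** Drop the subscript $m$. Let $h_i=(\bar r(x_i)/\delta,\ p(x_i)',\ q(z_i)')'$, omitting the first entry if $\delta=0$. This vector stacks two orthonormal systems, so $\|\Sigma\|\le2$. Its dimension is at most $CJ$, and $\|h_i\|^2\le C\zeta^2$. By (B.1), its sample second moment matrix is within $\rho/4$ of $\Sigma$, except with probability at most $CJ\exp(-cn\rho^2/\zeta^2)$. By 4(i), this is at most $CJ^{-(N+1)}$ for large $n$, uniformly in $m$.

On this event, the sample Gram matrices of the two systems have eigenvalues in $[\frac34,\frac54]$. Since $g-p'\beta$ has coefficient $\delta$ on $\bar r/\delta$, part (i) follows.

By Weyl's inequality, the ordered singular values of $\mathcal X'\mathcal Z/n$ are within $\rho/4\le\mu_j/4$ of the $\mu_j$. Put $O_x=\mathcal X(\mathcal X'\mathcal X)^{-1/2}$, $O_z=\mathcal Z(\mathcal Z'\mathcal Z)^{-1/2}$ and $W=O_x'O_z$. The ordered singular values $\hat\mu_j$ of $W$ then lie in $[\frac35\mu_j,\frac53\mu_j]$. In particular, $WW'$ is invertible, $\hat D\mathcal X=\mathcal X$, and

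$$\hat D=O_x(WW')^{-1}WO_z'.$$

Inserting the singular value decomposition of $W$ gives (ii). ■
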